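# Universal Exploration via Heavy-Tailed Ensemble++

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble++ (Li et al., 2025) acts greedily on a base prediction plus a random linear combination of ensemble heads. It is meant for non-conjugate models, but its guarantees cover only linear bandits. We show that the rule becomes *universal* when the combination is drawn from a Student distribution with two degrees of freedom. For every class of bounded reward functions, every prior and every learner with calibrated variances, its regret is $\tilde O(R\sqrt{\kappa T(1+V_T)})$. Here $R\sqrt n$ bounds the minimax regret of the class, $\kappa$ is at most logarithmic in the number of actions, and $V_T$ is the total reported variance of the chosen actions. For posterior moments, $V_T$ is at most a multiple of the prior entropy. A prior-free version holds in the worst case. The guarantee covers problems on which exact Thompson Sampling fails. Two is the only Student tail index that gives $\sqrt T$ regret, and a Gaussian combination gives $T^{2/3}$ even with exact moments. The factor $\sqrt\kappa$ is necessary, up to logarithms, for any agent that makes polynomially many calls to a linear optimization oracle.

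## 1 Introduction

Thompson Sampling (TS) reduces exploration to one greedy choice under one random model. Outside conjugate families that model is hard to draw, so practical methods approximate the posterior. Ensemble++ keeps a mean and a covariance factor, and multiplies the factor by a random *reference vector*. Li et al. (2025) analyze this scheme in linear bandits and apply it to neural networks. Their analysis shows that the factor tracks the covariance within constants.

**Beyond Gaussian posteriors.** A non-conjugate posterior can be multimodal or sparse, and its most valuable hypotheses can have tiny probability. A mean and a covariance do not determine such a distribution. Is tracking them enough for exploration?

The answer depends on the reference distribution. For the choices proposed by Li et al., it is no. With one particular heavy tail it is yes, and the rule then competes with the best algorithm for the problem, whether or not TS does.

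### 1.1 Key Contributions

- *Universality.* One greedy choice under one Student-distributed linear combination attains the minimax growth rate of any bounded reward class, up to entropy and logarithmic factors (Theorems 3 and 5). With posterior moments and finite prior entropy, it needs no tuning to achieve $\tilde O(\sqrt T)$ regret whenever the minimax regret is $O(\sqrt T)$.
- *Calibration suffices.* The mean and factor may come from any training procedure, including one that learns features. Only the variances of individual actions need to be calibrated.
- *The right reference distribution.* We find the exact regret exponent for every Student tail index. It equals $1/2$ only at index two (Theorem 6).
- *Optimality among oracle-based agents.* The factor lost by using a linear combination is unavoidable (Theorem 7).

Section 3 gives the algorithm, Section 4 the guarantees, and Section 5 two separations from exact TS. All proofs are in the appendices.

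## 2 Background and Related Work

### 2.1 Bandits with a General Reward Class

Let $\mathcal F$ be a class of functions $\mathcal X\to[-1,1]$. In round $t\le T$, the agent sees a decision set $\mathcal X_t\subseteq\mathcal X$, picks $X_t\in\mathcal X_t$, and observes $Y_t=f^*(X_t)+e_t$. Here $f^*\in\mathcal F$, and $e_t\sim\mathcal N(0,1)$ is fresh noise. Decision sets come from a family $\mathfrak X$ of sets of size at most $K$ and may be chosen adaptively.

The history $\mathcal H_t$ contains all earlier observations and random draws, together with $\mathcal X_t$. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{\mathcal X_t}f^*-f^*(X_t)\Big].$$
When there is a prior, the expectation includes $f^*$.

Let $R_n^*(\mathcal D)$ be the minimax expected regret over $\mathcal F$ for $n$ rounds on the fixed decision set $\mathcal D$. Our benchmark is
$$R=1\vee\sup_{\mathcal D\in\mathfrak X}\ \max_{n\le T}\frac{R_n^*(\mathcal D)}{\sqrt n}.\tag{1}$$
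If $R_n^*\le An^a$ with $A\ge1$ and $a\ge1/2$, then $R\sqrt T\le AT^a$.

We write $C$ for absolute constants. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log T$.

### 2.2 Approximate Thompson Sampling

Ensemble sampling (Lu and Van Roy, 2017) is now well understood in linear bandits (Janz et al., 2024, 2026; Lee and Oh, 2024; Hwang and Oh, 2026). Sun et al. (2025) treat generalized linear and neural tangent models.

For general models, the bound of Qin et al. (2022) adds up the approximation errors of all rounds, so these errors must vanish. Phan et al. (2019) show that a small constant inference error can cause linear regret. Huang et al. (2023) obtain robustness in Bernoulli bandits when two divergences are bounded.

### 2.3 Universal Exploration Rules

Exact TS never plays an action that is informative but surely suboptimal. Information-directed sampling (IDS) repairs this (Russo and Van Roy, 2018). Rules of this kind are known to be near-minimax for general classes, up to estimation factors (Foster et al., 2021, 2023; Lattimore, 2022). Related frequentist designs are due to Xu and Zeevi (2023) and Neu et al. (2024). All of these optimize an explicit trade-off between regret and information in each round.

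Our proofs borrow three ideas:

- Lemma 1 adapts the stopped change-of-measure argument behind the lower bounds of Foster et al. (2023).
- The entropy bound in Corollary 4 follows Russo and Van Roy (2016).
- Theorem 5 uses the Feel-Good weights of Zhang (2022).

Tail index two also appears in follow-the-perturbed-leader for multi-armed bandits (Honda et al., 2023). Randomly scaled confidence widths were studied by Vaswani et al. (2020).

## 3 Student Ensemble++

### 3.1 The Sampling Rule

Before acting, a learner uses $\mathcal H_t$ to report a base prediction $\mu_t:\mathcal X_t\to[-1,1]$ and ensemble heads $a_t:\mathcal X_t\to\mathbb R^M$. Put $\sigma_t(x)=\|a_t(x)\|$. In linear Ensemble++, $a_t(x)=\mathbf A_{t-1}^\top x$. In the neural version, learned features replace $x$.

> **Algorithm 1 (Student Ensemble++).** Input: inflation $b>0$. In round $t$:
>
> 1. Draw independent $\xi_t\sim\mathcal N(0,I_M)$ and $\omega_t\sim\mathrm{Exp}(1)$. Set $\zeta_t=\xi_t/\sqrt{\omega_t}$.
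> 2. Play $X_t\in\arg\max_{x\in\mathcal X_t}\{\mu_t(x)+b\langle a_t(x),\zeta_t\rangle\}$.
> 3. Pass $(X_t,Y_t)$ to the learner.

The vector $\zeta_t$ is multivariate Student with two degrees of freedom. The only change to the action rule of Li et al. is the division by $\sqrt{\omega_t}$.

To see why this tail is natural, take $b=1$ and an action with estimated gap $\Delta$ and standard deviation $\sigma\ll\Delta$. Its perturbation exceeds the gap with probability of order $\sigma^2/\Delta^2$. This is Chebyshev's bound on the probability that its true value does so.

Let $r\ge1$ bound the dimension of $\mathrm{span}\{a_t(x):x\in\mathcal X_t\}$ in every round. The choice $r=M$ is always valid. Define
$$\kappa=\min\{r,\,4\log(2K)\},\qquad \Lambda=\Big(b+\frac{R^2}{b}\Big)\log(eT).$$

### 3.2 A Prior-Free Version

For finite $\mathcal F$ and $\gamma>0$, keep the weights
$$\nu_t(f)\propto\exp\Big(-\sum_{s<t}\ell_s(f)\Big),\qquad \ell_s(f)=\tfrac14\big(Y_s-f(X_s)\big)^2-\gamma\max_{\mathcal X_s}f,$$
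and report
$$\mu_t=\sum_f\nu_t(f)f,\qquad a_t(x)=\Big(\sqrt{\nu_t(f)}\,\big(f(x)-\mu_t(x)\big)\Big)_{f\in\mathcal F}.\tag{2}$$
The function maximized in Algorithm 1 is then a linear combination of members of $\mathcal F$.

## 4 Theoretical Analysis

The Bayesian guarantee requires that the reported variances do not understate the error.

**Assumption 1 (Calibration).** The function $f^*$ is drawn from a prior on $\mathcal F$. For each $t$, some $\sigma$-field $\mathcal G_t$ contained in that of $\mathcal H_t$ makes $(\mathcal X_t,\mu_t,a_t)$ measurable and satisfies
$$\mathbb E\big[(f^*(x)-\mu_t(x))^2\mid\mathcal G_t\big]\le\sigma_t(x)^2\qquad\text{for all }x\in\mathcal X_t.$$

One may take $\mathcal G_t$ to be generated by the report alone. The learner therefore need not be Bayesian or use all its data, and the correlations it reports may be wrong.

### 4.1 Key Lemma: Minimax Regret Controls the Expected Maximum

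**Lemma 1.** Let $\mathcal D\in\mathfrak X$, let $\nu$ be a distribution on $\mathcal F$, and let $\mu:\mathcal D\to[-1,1]$. Suppose that $v\ge\max_{\mathcal D}\mu$ and $\lambda\ge0$ satisfy
$$\mathbb E_\nu\big(f(x)-\mu(x)\big)^2\le\lambda\,\big(v-\mu(x)\big)\qquad\text{for all }x\in\mathcal D.\tag{3}$$
Then
$$\mathbb E_\nu\max_{\mathcal D}f\le v+\frac{6R}{\sqrt T}+160R^2\lambda\log T.$$

**Lemma 2 (One round).** Let $X$ be the action of Algorithm 1 for the report $(\mathcal D,\mu,a)$. If $\mathbb E_\nu(f(x)-\mu(x))^2\le\sigma(x)^2$ on $\mathcal D$, then
$$\mathbb E_\nu\max_{\mathcal D}f-\mathbb E\mu(X)\le C\Lambda\sqrt{\kappa\,\mathbb E\sigma(X)^2}+\frac{8R}{\sqrt T}.$$

**Significance.** The analysis of Li et al. needs high-probability confidence intervals and a lower bound on the probability of optimism. Lemma 2 needs neither. The reward class enters only through its minimax regret.

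**Proof sketch.** Condition (3) says that every informative action is expensive. If the optimal value often exceeded $v$, any agent would have to either pay for information or miss that value. This would contradict (1).

For Lemma 2, the Student tail ensures that a cheap action with large variance forces the *chosen* action to have large variance. A small value of $\mathbb E\sigma(X)^2$ therefore certifies (3). See Appendices A and B.

### 4.2 Regret Bounds for Student Ensemble++

**Theorem 3 (Any prior, any calibrated learner).** Under Assumption 1, for every $b>0$,
$$\mathrm{Reg}(T)\le C\Lambda\sqrt{\kappa T(1+V_T)},\qquad V_T=\sum_{t=1}^T\mathbb E\,\sigma_t(X_t)^2.$$

The choice $b=R$ gives $\Lambda=2R\log(eT)$. The choice $b=1$ uses no knowledge of $\mathcal F$ or $T$ and gives $\Lambda\le2R^2\log(eT)$.

**Corollary 4 (Tracking variances is enough).** Let $\mu_t$ be the posterior mean, and let $c\ge1$.

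(a) Suppose $\sigma_t(x)^2$ lies between $1$ and $c$ times $\mathrm{Var}(f^*(x)\mid\mathcal H_t)$. Then
$$\mathrm{Reg}(T)\le C\Lambda\sqrt{\kappa T(1+cI_T)},$$
where $I_T$ is the mutual information between $f^*$ and the full history. It is at most the prior entropy.

(b) Suppose the decision set is fixed and the restriction of $\mathcal F$ to it is closed and convex. Let $x^*$ be an optimal action. Suppose $\sigma_t(x)^2$ lies between $1$ and $c$ times $\mathrm{Var}\big(\mathbb E[f^*(x)\mid\mathcal H_t,x^*]\mid\mathcal H_t\big)$. Then
$$\mathrm{Reg}(T)\le C\Lambda\sqrt{c\,\kappa T\log(2K)}.$$

With $b=R$, part (b) is $O(R\sqrt{cT}\log(2K)\log(eT))$, however large the class is.

**Theorem 5 (Worst case).** Let $2\le|\mathcal F|<\infty$. Use the learner (2) with $\gamma=\Lambda^{-1}\sqrt{\log|\mathcal F|/(\kappa T)}$. For every $f^*\in\mathcal F$ and every adaptive choice of decision sets,
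$$\mathrm{Reg}(T)\le C\Lambda\sqrt{\kappa T\log|\mathcal F|}.$$

**Linear models.** If the functions $f-\mu_t$ span at most $d$ dimensions on each decision set, all these bounds also hold with $\sqrt d$ in place of $R$ (Appendix A). When $I_T=O(d\log T)$, this gives $\tilde O(d^{3/2}\sqrt T)$ and $\tilde O(d\sqrt{T\log(2K)})$, the two rates of Li et al. Priors with less information give smaller bounds.

**Choice of reference distribution.** Now let $\zeta_t$ be multivariate Student with $\alpha\in(0,\infty]$ degrees of freedom, where $\alpha=\infty$ means Gaussian. Allow any deterministic inflation schedule $b_1,\dots,b_T$, and give the agent the *exact* posterior mean and covariance. Let $\mathcal P_T$ be the set of Bayesian problems with $K\le2$ and $|\mathcal F|\le T$.

**Theorem 6 (Two is the only optimal tail index).** For each fixed $\alpha$,
$$\inf_{b_1,\dots,b_T}\ \sup_{\mathcal P_T}\ \mathrm{Reg}(T)=\tilde\Theta\big(T^{e(\alpha)}\big),\qquad e(\alpha)=\max\Big\{\frac4{\alpha+6},\ \frac{2\alpha}{3\alpha+2}\Big\},$$
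with $e(\infty)=2/3$. For any symmetric isotropic reference distribution with $\|\zeta\|^2\le M\le T^{1/3}$, the left side is $\Omega(T^{2/3}/M)$.

| Reference distribution | Regret with the best inflation |
|---|---|
| Sphere, cube, coordinate, sparse | $\Omega(T^{2/3}/M)$ |
| Gaussian | $\tilde\Theta(T^{2/3})$ |
| Student, $\alpha=4$ | $\tilde\Theta(T^{4/7})$ |
| **Student, $\alpha=2$** | $\tilde\Theta(T^{1/2})$ |
| Cauchy, $\alpha=1$ | $\tilde\Theta(T^{4/7})$ |

The first two rows contain all five distributions considered by Li et al.

### 4.3 Computational Cost and Comparative Analysis

Algorithm 1 performs one maximization per round. For a finite class of linear functions on $\mathbb R^d$, Theorem 5 uses $O(d|\mathcal F|)$ operations and one linear optimization per round. The factor $\sqrt\kappa$ is the price of this kind of access to the actions.

**Theorem 7 (The factor $\sqrt\kappa$ is necessary).** Let $2\le N\le T\le Q$. There are a class $\mathcal F$ of $N$ linear functions on $\mathbb R^{N+1}$ and a family $\mathfrak X$, with $\log K=O(N)$ and $R=O(\log^{3/2}Q)$, for which the following holds.

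Suppose an agent knows $\mathcal F$, accesses a fixed decision set through at most $Q$ calls to a linear maximization oracle, and plays only actions that the oracle has returned. Then for some decision set, tie-breaking rule and $f^*\in\mathcal F$,
$$\mathrm{Reg}(T)=\Omega\big(\sqrt{NT/\log Q}\big).$$

Here $\kappa=O(N)$, while $R$ and $\log|\mathcal F|$ are polylogarithmic for $Q=\mathrm{poly}(T)$. Theorem 5 therefore matches this bound up to logarithms.

**Comparison with earlier results.**

- **vs. Li et al. (2025) and Janz et al. (2026).** Their results concern linear rewards and include an incremental training rule. Ours concern every bounded reward class and take calibrated moments, or the weights (2), as input.
- **vs. Qin et al. (2022) and Phan et al. (2019).** Our sample need not approach the posterior in any divergence. A constant-factor error in the variances costs a constant factor in regret.
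- **vs. Russo and Van Roy (2018) and Foster et al. (2021, 2023).** The existence of universal rules is known. What is new is that a single perturbed greedy choice is one. For linear rewards, their information terms are quadratic in the action, whereas our objective stays linear.

## 5 Separations from Exact Thompson Sampling

### 5.1 Informative Actions

This is a noisy version of the revealing-action example of Russo and Van Roy (2018). Put a uniform prior on $N=16T$ hypotheses. There are $N$ actions $x_j$ with $f_i(x_j)=\mathbf 1\{i=j\}$. There are also $J=\lceil\log_2N\rceil$ probes. Under $f_i$, probe $j$ pays minus the $j$th bit of $i-1$.

Playing each probe $m=\lceil8\log(JT)\rceil$ times identifies $i$ with error probability at most $1/T$. Thus $R_n^*\le2\min\{n,Jm\}+2$ and $R=O(\log T)$. By Corollary 4(a), Algorithm 1 with $b=1$ has regret $O(\sqrt T\log^4T)$.

Any rule that acts greedily on a single member of $\mathcal F$ never plays a probe. This includes exact TS and Feel-Good TS. By Lemma 9 with $f_0=0$, its regret is at least $3T/4$.

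### 5.2 Concave Rewards

Let $\mathcal F$ consist of the concave $1$-Lipschitz functions from the unit ball of $\mathbb R^d$ to $[-1,1]$. Take a $T^{-2}$-net of the ball as the decision set, so $\log K=O(d\log T)$.

Agarwal et al. (2011) give an algorithm on the ball with regret $\mathrm{poly}(d,\log n)\sqrt n$. Rounding its actions to the net changes each mean by at most $T^{-2}$. By Pinsker's inequality, its regret for $n\le T$ changes by $O(1)$. Hence $R\le\mathrm{poly}(d,\log T)$.

Corollary 4(b) now gives regret $\mathrm{poly}(d,\log T)\sqrt T$ for every prior. In contrast, exact TS can fail on high-dimensional convex bandits (Bakhtiari et al., 2025).

## 6 Concluding Remarks

Random linear combinations were introduced as a cheap substitute for posterior samples. With the right tail, they explore well even where posterior samples do not. A learner only has to supply variances that are calibrated and that shrink on the actions played.

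**Future directions.** We do not prove that any particular neural training procedure satisfies Assumption 1, and the learner (2) takes time linear in $|\mathcal F|$. Finding efficient calibrated learners for specific network classes is the natural next step.

## A Technical Details for Lemma 1

Fix $u\in[6R/\sqrt T,\,2]$. Let $\mathcal A=\{f:\max_{\mathcal D}f\ge v+u\}$ and $p=\nu(\mathcal A)$. We claim that
$$p\le320R^2\lambda/u.\tag{4}$$
We may assume $p>0$. Then $v\le1$, so the cost $c(x)=v-\mu(x)$ lies in $[0,2]$.

Set $n=\lceil36R^2/u^2\rceil\le T$ and $G=nu$. Then $18\le G\le40R^2/u$. By (1), some algorithm has $n$-round regret at most $2R\sqrt n$ on $\mathcal D$ for every $f\in\mathcal F$.

Let $\tau$ be the first round at which this algorithm's cumulative cost $\sum_{t\le\tau}c(X_t)$ reaches $G$, with $\tau=n$ if there is none. On every path,
$$\sum_{t\le\tau}c(X_t)\le2G,\qquad \tau u+\sum_{t\le\tau}c(X_t)\ge G.$$

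Put $D_f=\sum_{t\le\tau}(f(X_t)-\mu(X_t))^2$. Write $\mathbb P_g$ for the law of the stopped interaction when the mean reward is $g$. This is defined even if $g\notin\mathcal F$. By (3),
$$\mathbb E_{f\sim\nu(\cdot\mid\mathcal A)}\,\mathbb E_\mu D_f\le\frac\lambda p\,\mathbb E_\mu\sum_{t\le\tau}c(X_t)\le\frac{2\lambda G}{p}.$$

Suppose $p>8\lambda G$. Then some $f\in\mathcal A$ has $\mathbb E_\mu D_f\le1/4$. Markov's inequality gives $\mathbb P_\mu(D_f\le1)\ge3/4$. The chain rule gives
$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_f)=\tfrac12\mathbb E_\mu D_f\le\tfrac18.$$
By Pinsker's inequality, $\mathbb P_f(D_f\le1)\ge1/2$. On that event,
$$\sum_{t\le\tau}\big(\max f-f(X_t)\big)\ge\tau u+\sum_{t\le\tau}c(X_t)-\sqrt{\tau D_f}\ge G-\sqrt n\ge5R\sqrt n.$$
Later rounds add nonnegative regret. The expected regret under $f$ is therefore at least $2.5R\sqrt n$, a contradiction. Hence $p\le8\lambda G$, which proves (4).

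Since $\max f-v\le2$, integrating (4) gives
$$\mathbb E_\nu(\max f-v)_+\le\frac{6R}{\sqrt T}+320R^2\lambda\log_+\frac{\sqrt T}{3R}\le\frac{6R}{\sqrt T}+160R^2\lambda\log T.\qquad\square$$

**Finite-dimensional classes.** Suppose $f(x)-\mu(x)=\langle\theta_f,\phi(x)\rangle$ with $\theta_f\in\mathbb R^d$. Let $\Sigma=\mathbb E_\nu\theta_f\theta_f^\top$ and $W^2=\theta_f^\top\Sigma^+\theta_f$, so that $\mathbb E_\nu W^2\le d$. By Cauchy–Schwarz and (3), almost surely
$$f(x)-v\le W\sqrt{\lambda c(x)}-c(x)\le\lambda W^2/4.$$
Thus $\mathbb E_\nu\max f\le v+\lambda d/4$, and Lemma 1 holds with $\sqrt d$ in place of $R$. The upper bounds below use (1) only through Lemma 1.

## B Technical Details in the Regret Analysis

### B.1 One Round with a General Scale Distribution

Fix a report $(\mathcal D,\mu,a)$. Let $g(x)=\langle a(x),\xi\rangle$ with $\xi\sim\mathcal N(0,I_M)$, and let $S>0$ be independent of $\xi$. Let $X$ maximize $\mu+Sg$. Write
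$$\Delta(x)=\max\mu-\mu(x)\in[0,2],\qquad \eta^2=\kappa\,\mathbb E\sigma(X)^2.$$

**Lemma 8.** For all $x\in\mathcal D$ and $s\in(0,\infty]$,
$$\sigma(x)^2\,\mathbb P\big(S\sigma(x)\ge\Delta(x)\big)\le150\eta^2,\tag{5}$$
$$\mathbb E\Delta(X)\le\eta\sqrt{\mathbb E[S^2;S\le s]}+2\,\mathbb P(S>s).\tag{6}$$

*Proof.* Let $Z=\max_x|g(x)|/\sigma(x)$, with $0/0=0$. It is at most the norm of the projection of $\xi$ onto the span of the vectors $a(x)$, so $\mathbb EZ^2\le r$. Also
$$\exp(\mathbb EZ^2/4)\le\mathbb Ee^{Z^2/4}\le\sqrt2K.$$
Hence $\mathbb EZ^2\le\kappa$. Since $|g(X)|\le Z\sigma(X)$, Cauchy–Schwarz gives
$$\mathbb E\big[|g(X)|\mid S\big]\le\sqrt{\kappa\,\mathbb E[\sigma(X)^2\mid S]}.\tag{7}$$

If $S\sigma(x)\ge\Delta(x)$, optimality of $X$ gives
$$g(X)\ge g(x)-\Delta(x)/S\ge g(x)-\sigma(x).$$
For such $S$, the left side of (7) is at least $\sigma(x)\,\mathbb E(\xi_1-1)_+\ge0.083\,\sigma(x)$. Squaring and averaging over $S$ proves (5).

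Let $\hat x$ maximize $\mu$. Then $\Delta(X)\le S(g(X)-g(\hat x))$ and $\mathbb E[g(\hat x)\mid S]=0$. On $\{S\le s\}$, apply (7) and Cauchy–Schwarz. On $\{S>s\}$, use $\Delta\le2$. This proves (6). $\square$

### B.2 Proof of Lemma 2

In Algorithm 1, $S=b/\sqrt\omega$, so $\mathbb P(S\ge z)=1-e^{-b^2/z^2}$. This lies between $\frac12\min\{1,b^2/z^2\}$ and $\min\{1,b^2/z^2\}$.

By (5), every action satisfies $\min\{\sigma^2,\,b^2\sigma^4/\Delta^2\}\le300\eta^2$. Therefore
$$\sigma(x)^2\le\frac{18\eta}{b}\big(\Delta(x)+18b\eta\big).\tag{8}$$
So (3) holds with $\lambda=18\eta/b$ and $v=\max\mu+18b\eta$.

Take $s=b\sqrt T$ in (6). Then $\mathbb P(S>s)\le1/T$, and
$$\mathbb E[S^2;S\le s]\le\int_0^s2z\min\{1,b^2/z^2\}\,dz=b^2\log(eT).$$
Thus $\max\mu-\mathbb E\mu(X)\le b\eta\sqrt{\log(eT)}+2/T$. Adding the conclusion of Lemma 1 completes the proof. $\square$

### B.3 Proof of Theorem 3 and Corollary 4

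Suppose $F_t$ is a random function on $\mathcal X_t$ that agrees there with a member of $\mathcal F$, and that $\zeta_t$ is independent of $(F_t,\mathcal G_t)$. Suppose also that
$$\mathbb E\max F_t\ge\mathbb E\max f^*,\qquad \mathbb E[F_t\mid\mathcal G_t]=\mathbb E[f^*\mid\mathcal G_t],\qquad \mathbb E[(F_t-\mu_t)^2\mid\mathcal G_t]\le\sigma_t^2,$$
all on $\mathcal X_t$. Put $\eta_t^2=\kappa\,\mathbb E[\sigma_t(X_t)^2\mid\mathcal G_t]$.

Given $\mathcal G_t$, the action depends only on fresh randomness. The regret of round $t$ is therefore at most
$$\mathbb E\big[\max F_t-\mu_t(X_t)\big]+\mathbb E\big[\mu_t(X_t)-F_t(X_t)\big].\tag{9}$$
The second term is at most $\mathbb E\sigma_t(X_t)\le\mathbb E\eta_t$. For the first, apply Lemma 2 to the conditional law of $F_t$. This gives $C\Lambda\,\mathbb E\eta_t+8R/\sqrt T$.

Now sum over $t$, using $\sum_t\mathbb E\eta_t\le\sqrt{\kappa TV_T}$ and $\Lambda\ge2R$. The choice $F_t=f^*$ proves Theorem 3.

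For the corollary, let $\mathcal G_t$ be generated by $\mathcal H_t$, and set $F_t=\mathbb E[f^*\mid\mathcal H_t,\chi]$. Take $\chi=f^*$ in (a) and $\chi=x^*$ in (b). In (b), closedness and convexity keep $F_t$ in the class, and
$$\mathbb E\max F_t\ge\mathbb EF_t(x^*)=\mathbb E\max f^*.$$

It remains to bound $V_T$. Given $(\mathcal H_t,X_t)$, the centered reward is sub-Gaussian with variance proxy $2$, by Hoeffding's lemma and the independence of the noise. The Donsker–Varadhan inequality then gives
$$\big(F_t(X_t)-\mu_t(X_t)\big)^2\le4\,\mathrm{KL}\big(\mathbb P_{Y_t\mid\mathcal H_t,X_t,\chi}\,\big\|\,\mathbb P_{Y_t\mid\mathcal H_t,X_t}\big).$$
Hence $V_T\le4c\sum_tI(\chi;Y_t\mid\mathcal H_t,X_t)$. By the chain rule, the sum is at most $I_T$ in (a) and at most $\log K$ in (b). $\square$

### B.4 Proof of Theorem 5

Put $\delta_t(f)=f(X_t)-f^*(X_t)$ and $d_t(f)=\max_{\mathcal X_t}f-\max_{\mathcal X_t}f^*$. Telescoping the normalizing constants, and keeping only the term $f=f^*$, gives
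$$\sum_{t=1}^T-\log\mathbb E_{\nu_t}e^{\ell_t(f^*)-\ell_t(f)}\le\log|\mathcal F|.$$
Here $\ell_t(f^*)-\ell_t(f)=-\delta_t^2/4+e_t\delta_t/2+\gamma d_t$.

Average the $t$th term over $e_t$. By Jensen's inequality and then Cauchy–Schwarz, the result is at least
$$-\log\mathbb E_{\nu_t}e^{-\delta_t^2/8+\gamma d_t}\ \ge\ -\tfrac12\log\mathbb E_{\nu_t}e^{-\delta_t^2/4}-\tfrac12\log\mathbb E_{\nu_t}e^{2\gamma d_t}.$$
Use $e^{-y}\le1-y/2$ on $[0,1]$ for the first term. Use Hoeffding's lemma for the second, since $d_t$ ranges over an interval of length $2$. The right side is then at least
$$\tfrac1{16}\mathbb E_{\nu_t}\delta_t^2-\gamma\,\mathbb E_{\nu_t}d_t-\gamma^2.$$

Define
$$U=\sum_t\mathbb E\,\mathbb E_{\nu_t}\delta_t^2=\sum_t\mathbb E\big[\sigma_t(X_t)^2+(\mu_t-f^*)(X_t)^2\big].$$
We have shown that
$$-\sum_t\mathbb E\,\mathbb E_{\nu_t}d_t\le\frac{\log|\mathcal F|}{\gamma}-\frac{U}{16\gamma}+\gamma T.$$

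The regret of round $t$ equals
$$-\mathbb E_{\nu_t}d_t+\Big[\mathbb E_{\nu_t}\max_{\mathcal X_t}f-\mu_t(X_t)\Big]+(\mu_t-f^*)(X_t).$$
Apply Lemma 2 to the middle term, conditionally on $\mathcal H_t$, and use Cauchy–Schwarz on the last two terms. This gives
$$\mathrm{Reg}(T)\le\frac{\log|\mathcal F|}\gamma+\gamma T-\frac U{16\gamma}+C\Lambda\sqrt{\kappa TU}+8R\sqrt T.$$
The two terms containing $U$ sum to at most $4C^2\Lambda^2\kappa T\gamma$. Substituting $\gamma$ finishes the proof. $\square$

## C Technical Details for Theorem 6

Constants in this appendix may depend on $\alpha$, and $T$ is large. Define
$$\beta=\begin{cases}12\,T^{(\alpha-2)/(6\alpha+4)},&2\le\alpha<\infty,\\ 12\,T^{1/6},&\alpha=\infty,\\ w^{1/\alpha}\ \text{ with }\ w=T^{(\alpha-2)/(\alpha+6)},&\alpha<2.\end{cases}$$

### C.1 Upper Bounds

Use the constant inflation $\beta$. On $\mathcal P_T$ we have $R=\tilde O(1)$, since the two-armed minimax regret is $O(\sqrt{n\log(2n)})$. Also $\kappa=O(1)$, and $V_T\le4\log T$ by Appendix B.3. So the average of $\mathbb E\eta_t^2$ is $\tilde O(1/T)$.

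Whenever (3) holds, Lemma 1 and (9) bound the conditional regret of a round by
$$(v-\max\mu)+\mathbb E\Delta(X)+\eta+\tilde O(\lambda+T^{-1/2}).\tag{10}$$
For finite $\alpha$, the scale is $S=\beta/\sqrt{\chi_\alpha^2/\alpha}$, and $\mathbb P(S\ge z)\asymp\min\{1,(\beta/z)^\alpha\}$. The case $\alpha=2$ is Corollary 4.

**Case $2<\alpha<\infty$.** By (5) and $\Delta\le2$,
$$\sigma^2\lesssim\eta^2+\big(\eta^2\Delta^\alpha/\beta^\alpha\big)^{2/(\alpha+2)}\lesssim\eta^2+\lambda_1\Delta,\qquad \lambda_1=(\eta^2/\beta^\alpha)^{2/(\alpha+2)}.$$
So (3) holds with $v=\max\mu+\eta$ and $\lambda=O(\eta+\lambda_1)$. By (6) with $s=\infty$, we have $\mathbb E\Delta(X)\lesssim\beta\eta$. Summing (10) and using concavity in $\eta^2$ gives
$$\mathrm{Reg}(T)=\tilde O\big(\beta\sqrt T+T(T\beta^\alpha)^{-2/(\alpha+2)}\big)=\tilde O\big(T^{2\alpha/(3\alpha+2)}\big).$$

**Case $\alpha=\infty$.** Now $S=\beta$, and (5) gives $\sigma^2\le150\eta^2+\Delta^2/\beta^2$. The same argument with $\lambda_1=2/\beta^2$ gives $\tilde O(\beta\sqrt T+T/\beta^2)=\tilde O(T^{2/3})$.

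**Case $\alpha<2$.** Here $\mathbb P(S\sigma\ge\Delta)\gtrsim w\min\{1,\sigma^2/\Delta^2\}$. As in (8), condition (3) holds with $\lambda$ and $v-\max\mu$ both of order $\eta/\sqrt w$.

In (6), take $s=(wT)^{1/(\alpha+2)}$. We have $\mathbb E[S^2;S\le s]\lesssim ws^{2-\alpha}$ and $\mathbb P(S>s)\lesssim ws^{-\alpha}$. So the terms $\mathbb E\Delta(X_t)$ sum to $\tilde O(s^2)$, and
$$\mathrm{Reg}(T)=\tilde O\big(\sqrt{T/w}+s^2\big)=\tilde O\big(T^{4/(\alpha+6)}\big).$$

### C.2 Lower Bounds

Either at least $T/2$ rounds have $b_t\ge\beta$, or at least $T/2$ have $b_t\le\beta$. Call those rounds *active*. Every round offers a safe action with mean $0$ under all hypotheses. Active rounds also offer one risky action.

The choice is decided by the sign of $\mu+b_t\sigma z_t$. Here $\mu$ and $\sigma$ are the risky action's posterior mean and standard deviation, and $z_t$ is a projection of $\zeta_t$ onto a unit vector. For finite $\alpha$, we have $\mathbb P(z_t\ge z)\asymp\min\{1,z^{-\alpha}\}$ for $z>0$.

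**A two-point problem.** Let the risky mean be $m\pm\varepsilon$ with equal probability. Generate its rewards in advance from noises $e'_1,e'_2,\dots$. After $k$ pulls, the posterior log-odds are
$$\ell=\pm2\varepsilon^2k+2\varepsilon\sum_{j\le k}e'_j.$$
Let $k_0=10^{-4}/\varepsilon^2$. By Kolmogorov's inequality, under either hypothesis, $|\ell|\le0.1$ for all $k\le k_0$ with probability at least $0.9$. This event is independent of the reference vectors.

Since $\mu=m+\varepsilon\tanh(\ell/2)$ and $\sigma=\varepsilon/\cosh(\ell/2)$, on this event
$$|\mu-m|\le\varepsilon/20,\qquad \varepsilon/2\le\sigma\le\varepsilon\tag{11}$$
as long as there have been at most $k_0$ pulls.

**Large inflation.** Take $m=-\Delta$ with $2\varepsilon\le\Delta\le1/2$. Under (11), the risky action is pulled whenever $z_t\ge3\Delta/(\beta\varepsilon)$. Let $q$ be a lower bound on the conditional probability of this.

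The number of such active rounds dominates a binomial variable with mean at least $Tq/2$. Each pull costs at least $\Delta/2$. So if $Tq$ is large, the regret is $\Omega(\Delta\min\{\varepsilon^{-2},Tq\})$.

- For $\alpha\ge2$, take $\varepsilon=T^{-1/2}$ and $\Delta=\beta\varepsilon/6$. The threshold is $1/2$, so $q\gtrsim1$. The regret is $\Omega(\beta\sqrt T)=\Omega(T^{e(\alpha)})$.
- For $\alpha<2$, take $\Delta=1/2$ and $\varepsilon=T^{-2/(\alpha+6)}$. Then $Tq\gtrsim Tw\varepsilon^\alpha=\varepsilon^{-2}=T^{e(\alpha)}$.

**Small inflation, $\alpha<2$.** Take $m=-\varepsilon/2$. Under (11), a pull requires $z_t\ge0.45/\beta$, which has probability at most $C_1w$. By Markov's inequality, with probability at least $0.9$ this happens in at most $10C_1wT\le T/4$ rounds.

Choose $\varepsilon\asymp(wT)^{-1/2}$ small enough that $k_0\ge10C_1wT$. With probability at least $0.8$, (11) then holds throughout, and the safe action is played in at least $T/4$ active rounds. When the risky mean is $+\varepsilon/2$, each of these costs $\varepsilon/2$. The regret is $\Omega(\sqrt{T/w})=\Omega(T^{e(\alpha)})$.

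**Small inflation, $\alpha\ge2$.** For an even $N\ge8$, form $N$ consecutive blocks of $n=\lfloor T/(2N)\rfloor$ active rounds. All other rounds offer only the safe action. Each block has its own risky action. For one uniformly random block $i^*$ its mean is $1/2$, and for the other blocks it is $-1/2$.

Suppose $i^*\le N/2$. During block $i^*$, until its risky action is first pulled, that block has the same posterior probability as each later block. This probability is therefore at most $2/N$. Hence $\mu\le-1/4$ and $\sigma\le\sqrt{2/N}$, and a first pull requires $z_t\ge\sqrt N/(6\beta)$.

Let $N$ be a large constant times $(T\beta^\alpha)^{2/(\alpha+2)}$, or times $\beta^2\log T$ if $\alpha=\infty$. Then $N\le T$. A union bound shows that, with probability at least $1/2$, block $i^*$ contains no pull. The regret is at least $n/8$. This is $\Omega(T^{2\alpha/(3\alpha+2)})$ for finite $\alpha$ and $\Omega(T^{2/3}/\log T)$ for $\alpha=\infty$.

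**Bounded reference distributions.** Keep $\beta=12T^{1/6}$. Isotropy and $z_t^2\le M$ give $1\le\frac14+M\,\mathbb P(|z_t|\ge\frac12)$. By symmetry, the large-inflation argument applies with $q=3/(8M)$.

In the small-inflation argument, take $N$ just above $36\beta^2M$. A first pull in block $i^*\le N/2$ is then impossible. Both cases give $\Omega(T^{2/3}/M)$. $\square$

## D Technical Details for Theorem 7

**Lemma 9.** Let $f_0,\dots,f_N$ be mean reward functions, and let $x_1,\dots,x_N$ be distinct actions. Suppose an agent plays only actions satisfying $\sum_{i=1}^N(f_i(x)-f_0(x))^2\le N/(16T)$. Let $\pi_i$ be the fraction of rounds in which it plays $x_i$. Then
$$\frac1N\sum_{i=1}^N\mathbb E_{f_i}\pi_i\le\frac1N+\frac18.$$

*Proof.* The chain rule gives $\frac1N\sum_i\mathrm{KL}(\mathbb P_{f_0}\|\mathbb P_{f_i})\le1/32$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$. Finally, $\sum_i\mathbb E_{f_0}\pi_i\le1$. $\square$

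**Construction.** We hide informative actions behind a ball, in the spirit of oracle lower bounds in convex geometry (Bárány and Füredi, 1987). Set
$$J=\lceil2\log_2N\rceil+7,\qquad h=\sqrt{8\log(100QJ)},\qquad \rho=\frac{\sqrt{N/T}}{4h}.$$
For an action $(y_0,y)\in\mathbb R\times\mathbb R^N$, let $f_i(y_0,y)=\rho(y_0+y_i)$. The decision set contains three kinds of action:

- *candidates* $x_i=(0,\mathbf e_i)$ for $i\le N$;
- *masks* $(-h,hy)$, for $y$ in a $\frac12$-net of the unit sphere with at most $5^N$ points;
- *probes* $(-h,s_j)$ for $j\le J$, where $s_j\in\{\pm1\}^N$.

Let $\mathfrak X$ contain the sets for which the $N$ codewords $(s_{j,i})_{j\le J}$ are distinct. Then $\log K=O(N)$. Under $f_i$, candidate $x_i$ pays $\rho$, and every other action pays between $-2\rho h\ge-1/2$ and $0$.

**The minimax regret is small.** An agent that knows the decision set can play each probe $m=\lceil2\rho^{-2}\log(JT)\rceil$ times. This identifies $i$ with error probability at most $1/T$. All gaps are at most $3\rho h$, so for $n\le T$,
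$$R_n^*\le3\rho h\min\{n,Jm\}+1\le3\rho h\sqrt{nJm}+1.$$
Hence $R=O(h\sqrt{J\log(JT)})=O(\log^{3/2}Q)$.

**The oracle hides the probes.** Draw $i$ and the $s_j$ uniformly and independently, and let the oracle break ties against probes. For a fixed query $(u_0,u)$, the best mask has value at least $-hu_0+h\|u\|/2$. A probe is returned only if $\langle u,s_j\rangle>h\|u\|/2$ for some $j$. By Hoeffding's inequality, this has probability at most $Je^{-h^2/8}$.

Couple the interaction with one in which the probes are absent. The queries in that interaction are independent of the $s_j$. The two interactions therefore differ with probability at most $QJe^{-h^2/8}=1/100$.

Without probes, Lemma 9 applies with $f_0(y_0,y)=\rho y_0$, because $\rho^2h^2=N/(16T)$. The expected fraction of optimal plays in the true interaction is thus at most $5/8+1/100$.

The codewords are distinct with probability at least $1-N^22^{-J}\ge0.99$. Conditionally on this event, the expected fraction is at most $2/3$. So for some decision set in $\mathfrak X$ and some $f^*$,
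$$\mathrm{Reg}(T)\ge\frac{\rho T}{3}=\frac{\sqrt{NT}}{12h}=\Omega\big(\sqrt{NT/\log Q}\big).\qquad\square$$
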